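# Switching cyclic extrapolation methods for singular fixed points

Claude

*Autonomous unpublished manuscript*

## Abstract

The EM algorithm, alternating least squares and gradient descent slow down to a sublinear rate at a singular solution. This article shows that alternating cyclic extrapolation removes the slowdown once the choice between a squared and a cubic step is made by comparing the second and third differences. For every smooth descent iteration whose degeneracy has a single, unknown order, the method locally reaches accuracy $\varepsilon$ after $O(\log^2(1/\varepsilon))$ mappings instead of a power of $1/\varepsilon$. It needs only the mapping and a few vectors of memory. Two lower bounds hold in high dimension. Every periodic alternation of orders still needs a power of $1/\varepsilon$. No extrapolation of bounded order, including gradient descent with arbitrary step sizes, can improve the new bound by more than a factor $\log\log(1/\varepsilon)$.

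## 1 Introduction

Consider an iteration $x\mapsto F(x)$ on $\mathbb R^n$, with differences $\Delta^0x=x$ and $\Delta^px=\Delta^{p-1}F(x)-\Delta^{p-1}x$. A cyclic extrapolation of order $p$ and step length $\sigma$ replaces $x$ by

$$x'=\sum_{i=0}^p\binom pi\sigma^i\Delta^ix. \tag{1}$$

The squared case $p=2$ goes back to Raydan and Svaiter (2002), and Varadhan and Roland (2008) made it into the EM accelerator SQUAREM. Lepage-Saucier (2021) proposed the step lengths

$$\sigma^{(p)}=\frac{|\langle\Delta^px,\Delta^{p-1}x\rangle|}{\|\Delta^px\|^2} \tag{2}$$

and let $p$ run periodically through the values 3 and 2. This alternating cyclic extrapolation (ACX) works well on many nonlinear problems. The explanation offered is that cubic steps clear away the fast error components, so that squared steps can address the slow ones. The accompanying theorem, however, concerns positive definite linear systems and gives the same bound for every sequence of orders. Later results on cyclic step lengths, such as the superlinear rates of Gu (2026), also concern nonsingular quadratics.

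Acceleration matters most when the Jacobian of $F$ at the solution has the eigenvalue 1 because the objective is flat to second order in some directions. The plain iteration then needs a power of $1/\varepsilon$ steps to reach accuracy $\varepsilon$. This happens to the EM algorithm when a mixture has too many components (Dwivedi et al., 2020), and to matrix factorization when the rank is overestimated. Even Newton's method is delicate at such points (Griewank, 1985).

For gradient descent, Davis, Drusvyatskiy and Jiang (2025) found a remedy. They follow blocks of short steps by one long Polyak step, and obtain the complexity $O(\log^2(1/\varepsilon))$ under fourth-order growth. Davis and Drusvyatskiy (2026) replaced the blocks by a switching test in the convex case. These are the closest earlier results. Both use objective values and the optimal value; if only a lower bound on the latter is known, a further logarithm is lost. The idea of settling fast components before a long move is much older. It underlies the ravine method of Gelfand and Tsetlin (1961) and the projective integrators of Gear and Kevrekidis (2003), and it reappears in Kelner et al. (2022).

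A general-purpose accelerator has less to work with. It sees only $F$, whose displacement need not be a gradient and whose Jacobian need not be symmetric. An example shows why three mappings are nevertheless enough. For $F(u,y)=(u-u^3,(1-\lambda)y)$ with $0<\lambda<2$ and small $u$,

$$\Delta^1=(-u^3,-\lambda y),\qquad \Delta^2\approx(3u^5,\lambda^2y),\qquad \Delta^3\approx(-15u^7,-\lambda^3y).$$

If $y=0$, a squared step has length about $1/(3u^2)$ and removes a third of the error. The same step multiplies $y$ by a factor of order $u^{-4}$, so it should be taken only when $|y|\ll|u|^5$. This is exactly the regime in which $\|\Delta^3\|\ll\|\Delta^2\|$. The third difference thus tells when the squared step is safe.

Section 2 turns this observation into a switching cyclic extrapolation method (SCX). Section 3 proves the bound $O(\log^2(1/\varepsilon))$ for general descent iterations, without convexity, symmetry or isolated solutions (Theorem 1). For gradient descent on convex functions, among other cases, the step lengths (2) can be used unchanged (Theorem 2). Section 4 shows that the switch cannot be replaced by a periodic schedule (Theorem 3) and that the bound is nearly optimal (Theorem 4). The last result also shows that no choice of step sizes makes the dimension-free rate of Davis and Drusvyatskiy linear. Section 5 gives applications.

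## 2 Cyclic extrapolations with switching orders

The method comes in an undamped and a damped version.

---

**Algorithm 1 (SCX).** Input: a mapping $F$, a starting point $x_0$ and a threshold $\tau>1$. For $k=0,1,2,\dots$:

1. Compute $\Delta^1,\Delta^2,\Delta^3$ at $x_k$. If $\Delta^1=0$, remain at $x_k$.
2. Set $p=2$ if $\tau\|\Delta^3\|<\|\Delta^2\|$, and $p=3$ otherwise.
3. Choose the step length.
   - *Undamped:* $\sigma=\sigma^{(p)}$.
   - *Damped:* $\sigma=\|\Delta^1\|/(\tau\|\Delta^2\|)$ if $p=2$, and $\sigma=1$ if $p=3$.
4. Obtain $x_{k+1}$ from (1).

---

Each iteration costs three mappings. The undamped version differs from ACX only in step 2. In the damped version, a cubic step is simply $x_{k+1}=F^3(x_k)$, and a squared step uses a fraction of the step length of Varadhan and Roland (2008). Ratio tests have been used before to choose between spectral steps, for instance by Zhou, Gao and Dai (2006).

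The analysis supposes that $F$ decreases some objective $f$, which the algorithm never evaluates. Let $x^*$ be a local minimizer of $f$ and put $f^*=f(x^*)$, $H=\nabla^2f(x^*)$ and $N=\ker H\neq\{0\}$. All given functions are $C^\infty$ near $x^*$.

**(A1) Descent.** $F(x)=x-M(x)\nabla f(x)$ for a smooth invertible matrix $M(x)$. With $B=M(x^*)^{-1}$, the matrix $B+B^\top-H$ is positive definite.

For small $u\in N$, define the profile

$$\psi(u)=\min_z f(x^*+u+z)-f^*,$$

where $z$ ranges over a small fixed ball of $N^\perp$. It is smooth by the implicit function theorem. Let $Z$ be its zero set. We write $\alpha\asymp\beta$ when $c\beta\le\alpha\le C\beta$, and $c,C$ denote positive constants that may change from line to line.

**(A2) Single order of degeneracy.** For some integer $q\ge4$, $\psi(u)\asymp\operatorname{dist}(u,Z)^q$ near 0.

Let $P$ be the term of degree $q$ in the Taylor expansion of $\psi$ at 0. Condition (A2) is a form of the constant-order growth along the ravine used by Davis, Drusvyatskiy and Jiang (2025). Section 5 shows that (A1) holds for the usual descent algorithms and gives simple criteria for (A2).

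## 3 Convergence of SCX

Normalize $x^*=0$ and $f^*=0$. Let $J$ be the Jacobian of $F$ at 0, and put $Q=I-J$, $E=\operatorname{range}Q$ and $d=q-1$. The first lemma, proved in the appendix, separates the fast and slow motions.

**Lemma 1.** *Assume (A1) and (A2).*

*(a) $\mathbb R^n=N\oplus E$, the map $Q$ is invertible on $E$, and $J$ is a strict contraction of $E$ in the norm $\|y\|_H=(y^\top Hy)^{1/2}$.*

*(b) Near $0\in N$ there are $C^{q+2}$ maps $w$ into $\mathbb R^n$ and $g$ into $N$ with $w(u)=u+O(\|u\|^2)$ and $F(w(u))=w(u-g(u))$.*

*(c) Put $\phi=f\circ w$, $\delta=\operatorname{dist}(u,Z)$ and $a=Dg(u)g(u)$. Then $D^j\phi=O(\delta^{q-j})$ and $D^jg=O(\delta^{d-j})$ for $j\le2$, and*

$$\phi\asymp\delta^q,\qquad \|g\|\asymp\delta^d,\qquad \langle\nabla\phi,g\rangle\asymp\delta^{2d},\qquad\|a\|\asymp\delta^{2d-1}.$$

*(d) Let $v=u-s$, where $s$ is a point of $Z$ nearest to $u$. Then $P(v)\asymp\delta^q$. If $M(0)=I$, then also*

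$$g=\nabla P(v)+O(\|u\|\delta^d),\qquad Dg=\nabla^2P(v)+O(\|u\|\delta^{d-1}).$$

On the manifold $w(N)$, a plain mapping changes $\delta$ by $O(\delta^{q-1})$. The unaccelerated iteration therefore needs at least of order $\varepsilon^{-(q-2)}$ mappings there.

Every small $x$ can be written uniquely as $x=w(u)+y$ with small $u\in N$ and $y\in E$. The coordinates $(u,y)$ are Lipschitz functions of $x$, so an error in $x$ causes an error of the same order in each of them. We use the notation

$$\rho=\|x\|,\qquad Y=\|y\|,\qquad b=\delta^{2d-1},\qquad W=Dw(u).$$

Note that $\delta+Y=O(\rho)$ and that $W$ differs from the inclusion of $N$ by $O(\rho)$. Primes refer to the next iterate. The constants $c,C$ and those in $O(\cdot)$ do not depend on $\tau$.

The second lemma describes what the switching test measures.

**Lemma 2.** *For small $\rho$, and with $e=\rho Y+\delta^{2d}$,*

$$\Delta^1=-Wg-Qy+O(e),\qquad\Delta^2=Wa+Q^2y+O(e),\qquad\Delta^3=-Q^3y+O(e). \tag{3}$$

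*In particular, $\|\Delta^1\|\asymp\delta^d+Y$ and $\|\Delta^2\|\asymp b+Y$. There are $\tau_0$ and $c_0\le1$ such that, if $\tau\ge\tau_0$ and $\tau\delta\le c_0$, then*

$$p=2\ \Longrightarrow\ Y\le Cb/\tau,\qquad\qquad p=3\ \Longrightarrow\ b\le C\tau Y. \tag{4}$$

**Proof.** Let $u_j$ be the $j$-th iterate of $u$ under $u\mapsto u-g(u)$, for $j\le3$. Since $DF^j=J^j+O(\rho)$ between $w(u)$ and $x$,

$$F^j(x)=w(u_j)+J^jy+O(\rho Y). \tag{5}$$

Taylor's formula and Lemma 1(c) give $u_j=u-jg+\binom j2a+O(\delta^{3d-2})$. As $3d-2\ge2d$,

$$w(u_j)=w(u)+W\Big(-jg+\binom j2a\Big)+O(\delta^{2d}).$$

Taking differences in $j$ gives (3). The two norm estimates follow because $g,a\in N$, while $Q^py\in E$ has norm comparable to $Y$.

We also have $cY-C\delta b\le\|\Delta^3\|\le C(Y+\delta b)$. If $p=2$, this yields $c\tau Y\le C(b+Y)+C\tau\delta b$, which is the first implication for large $\tau$. If $p=3$, it yields $cb\le C\tau Y+C\tau\delta b$, which is the second one for small $\tau\delta$. ∎

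The third lemma converts one-step estimates into a complexity bound.

**Lemma 3.** *Let $|\cdot|$ be a norm on $E$, let $V\asymp\delta+Y$, and let $\gamma,\theta\in(0,1)$. Suppose that every iteration started in some ball around 0 satisfies $\|x'-x\|\le CV$ and*

- *if $p=2$: $V'\le(1-\theta)V$;*
- *if $p=3$: $V'\le V$, $|y'|\le\gamma|y|$ and $\delta^{2d}\le CY$.*

*Then, from every $x_0$ close enough to 0, the iterates converge to a fixed point $x_\infty$ with $f(x_\infty)=f^*$. Moreover, $\|x_k-x_\infty\|\le\varepsilon$ whenever $0<\varepsilon\le1/2$ and $k\ge C\theta^{-1}\log^2(1/\varepsilon)$.*

**Proof.** As long as the iterates remain in the ball, $V_k$ is nonincreasing. For small $t$, consider the consecutive iterates with $t/2<V_k\le t$. At most $\lceil1/\theta\rceil$ of them start a squared step. An iterate that starts a cubic step satisfies $V\le C|y|^{1/(2d)}$. If $m+1$ consecutive iterates of the group start cubic steps, the last one gives

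$$t/2<C(\gamma^mt)^{1/(2d)},$$

so $m\le C\log(1/t)$. The group therefore has at most $C\theta^{-1}\log(1/t)$ members.

Sum over dyadic values of $t$. The total length of the steps from $x_k$ onwards is at most $C\theta^{-1}V_k\log(1/V_k)$, which is at most $V_k^{1/2}$ if $x_0$ is close enough to 0. Hence the iterates never leave the ball, and they converge. At most $C\theta^{-1}\log^2(1/\varepsilon)$ of them have $V_k>\varepsilon^2$. The limit has $\delta=Y=0$, so it is a fixed point with objective value $f^*$. ∎

**Theorem 1.** *Assume (A1) and (A2). There are constants $\tau_0$ and $C$ such that, for each $\tau\ge\tau_0$ and every $x_0$ in a neighborhood of $x^*$ depending on $\tau$, damped SCX converges to a fixed point $x_\infty$ with $f(x_\infty)=f^*$. For $0<\varepsilon\le1/2$,*

$$\|x_k-x_\infty\|\le\varepsilon\qquad\text{for all }k\ge C\tau\log^2(1/\varepsilon).$$

**Proof.** Take $|y|=\|y\|_H$ and $V=\phi(u)^{1/q}+|y|$. By Lemma 1(c), $V\asymp\delta+Y$. The function $\phi^{1/q}$ is Lipschitz, since it vanishes on $Z$ and has a bounded gradient elsewhere. We work where $\rho$ is small and $\tau\delta\le c_0$.

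*Cubic steps.* By (5), $u'=u_3+O(\rho Y)$ and $y'=J^3y+O(\rho Y)$. Lemma 1(a) gives $|y'|\le\gamma|y|$ for a fixed $\gamma<1$. By Lemma 1(c),

$$\phi(u-g)\le\phi(u)-c\delta^{2d}+C\delta^{q-2+2d}\le\phi(u),$$

so $\phi(u_3)\le\phi(u)$. Therefore $V'\le\phi(u)^{1/q}+C\rho Y+\gamma|y|\le V$. Finally, (4) gives $\delta^{2d}=\delta b\le C\tau\delta Y\le CY$.

*Squared steps.* Now $Y\le Cb/\tau$. Thus $\|\Delta^1\|\asymp\delta^d$, $\|\Delta^2\|\asymp b$ and $\sigma\asymp\delta^{1-d}/\tau$. In

$$x'=w(u)+y+2\sigma\Delta^1+\sigma^2\Delta^2,$$

the last term is $O(\delta/\tau^2)$. By (3), $y+2\sigma\Delta^1=-2\sigma Wg+O(\delta^d/\tau)$. This error is also $O(\delta/\tau^2)$ because $\tau\delta\le1$. Since $\sigma\|g\|\asymp\delta/\tau$, we obtain

$$x'=w(u-2\sigma g)+O(\delta/\tau^2).$$

Lemma 1(c) gives

$$\phi(u-2\sigma g)\le\phi(u)-c\,\delta^q/\tau+C\delta^q/\tau^2.$$

After increasing $\tau_0$, it follows that

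$$V'\le(1-c/\tau)\,\phi(u)^{1/q}+C\delta/\tau^2\le(1-c/(2\tau))\,V.$$

In both cases $\|x'-x\|\le CV$. Lemma 3 applies with $\theta\asymp1/\tau$. ∎

The threshold need not be tuned. Take $\tau=\log\log(1/\|\Delta^1\|)$ at each iteration. Since $cV^d\le\|\Delta^1\|\le CV$, the conditions $\tau\ge\tau_0$ and $\tau\delta\le c_0$ hold automatically near $x^*$. The count in Lemma 3 then applies to each dyadic group with $1/\theta\asymp\log\log(1/t)$. This parameter-free method has complexity $O(\log^2(1/\varepsilon)\log\log(1/\varepsilon))$.

The undamped version takes squared steps whose size is comparable to the distance to the solution, and the nonlinearity is not small on that scale. The proof uses Euler's identity for homogeneous functions to rewrite such a step as an average of the identity and a *linear* squared extrapolation.

**Theorem 2.** *Assume (A1) and (A2). Suppose also that $M(x^*)$ is a multiple of the identity and that $P$ is convex. Then Theorem 1 holds for undamped SCX, with $C\log^2(1/\varepsilon)$ in place of $C\tau\log^2(1/\varepsilon)$.*

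**Proof.** Rescale $f$ so that $M(0)=I$. Then $Q=H$ and $E=N^\perp$. Take $|y|=(y^\top Q^{-1}y)^{1/2}$ on $E$ and $V=\delta+|y|$. We first fix $\tau$ large and then take $\rho\tau^2$ small.

*Cubic steps.* By (4), $b=O(\tau Y)$, so $\delta^{2d}\le CY$ and $e=O(\rho\tau Y)$. Equation (3) becomes

$$\Delta^2=a+Q^2y+O(\rho\tau Y),\qquad\Delta^3=-Q^3y+O(\rho\tau Y).$$

The vector $a$ has norm $O(\tau Y)$ and is orthogonal to $E$. Hence

$$\sigma=\bar\sigma+O(\rho\tau^2),\qquad\bar\sigma=\frac{y^\top Q^5y}{y^\top Q^6y}\asymp1.$$

Substituting (3) in (1) gives

$$u'=u-3\sigma g+3\sigma^2a+O(\rho\tau Y),\qquad y'=(I-\bar\sigma Q)^3y+O(\rho\tau^2Y).$$

Theorem 1 of Lepage-Saucier (2021), applied on $E$, states that

$$|(I-\bar\sigma Q)^3y|^2\le(1-\lambda_{\min}/\lambda_{\max})|y|^2,$$

where $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues of $Q$ on $E$. Thus $|y'|\le\gamma|y|$ for a fixed $\gamma<1$. By Lemma 1(d) and Euler's identity, $\langle v,g\rangle\ge c\delta^{d+1}$. Consequently

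$$\|v-3\sigma g+3\sigma^2a\|^2\le\delta^2-c\delta^{d+1}+C\delta^{2d}\le\delta^2.$$

This gives $\delta'\le\delta+C\rho\tau Y$, and so $V'\le V$.

*Squared steps.* Put $\eta=\rho+1/\tau$ and $A=\nabla^2P(v)$. The matrix $A$ is positive semidefinite, and Euler's identity gives $\nabla P(v)=Av/d$. By (3), (4) and Lemma 1(d),

$$\Delta^1=-Av/d+O(\eta\delta^d),\qquad\Delta^2=A^2v/d+O(\eta b),\qquad\|A^2v\|\asymp b.$$

Therefore $\sigma=\bar\sigma+O(\eta\delta^{1-d})$, where now

$$\bar\sigma=\frac{v^\top A^3v}{v^\top A^4v},\qquad \frac1{\|A\|}\le\bar\sigma\le C\delta^{1-d}.$$

With $T=\bar\sigma A$, formula (1) gives

$$x'=w(s+\tilde v)+O(\eta\delta),\qquad\tilde v=\Big(1-\frac1d\Big)v+\frac1d(I-T)^2v.$$

The choice of $\bar\sigma$ means that $v^\top T^4v=v^\top T^3v$. Expanding the fourth power, we find

$$\|(I-T)^2v\|^2=\|v\|^2-v^\top T\big(I+3(I-T)^2\big)v\le\|v\|^2-v^\top Tv.$$

Moreover, $v^\top Tv\ge qd\,P(v)/\|A\|\ge c\delta^2$. Hence $\|\tilde v\|\le(1-c)\delta$. For small $\eta$, we conclude that $V'\le\|\tilde v\|+C\eta\delta\le(1-c/2)V$.

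Again $\|x'-x\|\le CV$ in both cases, and Lemma 3 applies with $\theta\asymp1$. ∎

The constants in both theorems depend only on those in Lemma 1 and on operator norms of derivatives. The dimension does not enter separately.

## 4 Limits of extrapolation

Let $\Lambda$ be the diagonal matrix of the $n$ Chebyshev nodes of $[1/2,1]$, and let $\mathbf 1=n^{-1/2}(1,\dots,1)^\top$. We consider $F(x)=x-\nabla f(x)$ for the two convex functions

$$f_1(u,y)=\tfrac14u^4+\tfrac12y^\top\Lambda y\quad\text{on }\mathbb R\times\mathbb R^n,$$

$$f_2(u,y)=\tfrac14(u^\top\Lambda u)^2+\tfrac12y^\top\Lambda y\quad\text{on }\mathbb R^n\times\mathbb R^n.$$

The starting points are $(r,r\mathbf 1)$ and $(r\mathbf 1,r\mathbf 1)$, for a fixed $r>0$. In both cases $w(u)=(u,0)$, and Lemma 1 holds with constants independent of $n$. For suitable absolute constants $\tau$ and $r$, both versions of SCX therefore reach accuracy $\varepsilon$ after $C\log^2(1/\varepsilon)$ mappings, uniformly in $n$.

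Let $\omega$ be the arcsine probability measure on $[1/2,1]$, with $L^2$ norm $\|\cdot\|_\omega$. Gauss–Chebyshev quadrature gives $\|R(\Lambda)\mathbf 1\|=\|R\|_\omega$ for polynomials of degree less than $n$. The following lemma is proved in the appendix.

**Lemma 4.** *Let $\chi(\lambda)=\sum_{j=0}^pc_j(1-\lambda)^j$ be a real polynomial with $\chi(0)=1$.*

*(a) If $\deg R\le m$ and $m\ge2$, then $\|\chi R\|_\omega\ge m^{-C}\|R\|_\omega$, where $C$ depends only on $p$.*

*(b) $\int\log|\chi|\,d\omega\ge\log\sum_j|c_j|-p\log48$.*

The first lower bound covers ACX with any periodic pattern of squared and cubic steps, with or without stabilization mappings.

**Theorem 3.** *Fix a finite list of operations, each of which is a plain mapping or a squared or cubic extrapolation with step length (2). Repeat the list periodically on $f_1$, with $r$ sufficiently small. There is a constant $C$, depending only on the list and on $r$, such that after $K\ge2$ operations*

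$$\|x_K\|\ge K^{-C}\qquad\text{whenever }n>3K.$$

**Proof.** Regard a plain mapping as a step with $\sigma=1$. For small $u>0$, the first components of $\Delta^1,\Delta^2,\Delta^3$ are $-u^3$, $3u^5$ and $-15u^7$, each up to a factor $1+O(u^2)$. Thus $\sigma^{(p)}$ is a weighted mean of a number in $[1,2]$ and of $(1+O(u^2))/((2p-1)u^2)$. In particular $\sigma^{(p)}\ge1$, and with $Y=\|y\|$,

$$\sigma^{(p)}\asymp\frac{Y^2+u^{4p}}{Y^2+u^{4p+2}}. \tag{6}$$

Put $t=\sigma u^2$. Up to an error $O(u^2t)$, the ratio $u'/u$ equals $1-t$, $1-2t+3t^2$ or $1-3t+9t^2-15t^3$, according to the operation. In the last two cases $t\le(1+O(u^2))/(2p-1)$. It follows that $u$ remains positive and decreases, with

$$\log(u/u')\asymp\sigma u^2\le C. \tag{7}$$

Each operation multiplies $y$ by a positive power of $I-\sigma\Lambda$. If $\sigma\ge4$, then $Y'\ge\sigma Y/4$. Otherwise we apply Lemma 4(a). In either case,

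$$Y'\ge K^{-C}\sigma Y. \tag{8}$$

If the list contains no extrapolation, (7) proves the claim. Otherwise let $p$ be the lowest extrapolation order in it, and define

$$l=\log(1/u),\qquad z=\log(u^{2p}/Y),\qquad z^+=\max(z,0).$$

By (6), a step of order $p$ has $\sigma\asymp\exp(2\min(z^+,l))$, and no operation has a step length of larger order.

Let $(z_j,l_j)$ be the values just before a chosen step of order $p$ in the $j$-th period, starting from $j=0$. Take $h=C\log K$ with $C$ large. By (7) and (8), we have $z_0,l_0\le h$ and

$$z_{j+1}\le z_j+h-\min(z_j^+,l_j),\qquad l_j\le l_{j+1}\le l_j+C. \tag{9}$$

Also, $z\le z_j+h$ throughout the period, and $l_{j+1}\ge l_j+c$ whenever $z_j\ge l_j$.

While $l_j\le2h$, the case $z_j\ge l_j$ can occur at most $Ch$ times. In the other case, $z_{j+1}\le3h$. Hence $z_j\le Ch^2$ when $l_j$ first exceeds $2h$. From then on, (9) gives

$$z_{j+1}\le\max(z_j-h,\,3h).$$

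After at most $Ch$ further periods, $z_j\le3h$ holds permanently. Up to that time $l\le Ch$, that is, $u\ge K^{-C}$. Every later step has $\sigma\le Ce^{8h}\le K^C$, and by (7) it increases $u^{-2}$ by at most $C\sigma$. Therefore $u_K^{-2}\le K^C$. ∎

The second lower bound allows any coefficients, however they are chosen. It covers gradient descent with arbitrary step sizes, cyclic extrapolations of bounded order, and restarted minimal polynomial or reduced rank extrapolation of bounded depth.

**Theorem 4.** *Fix $p\ge1$ and $r\in(0,1]$. There are $c,\varepsilon_0>0$ with the following property. Let $\varepsilon<\varepsilon_0$ and $n>\log^2(1/\varepsilon)$. On $f_2$, consider any sequence*

$$x_{k+1}=\sum_{j=0}^pc_{k,j}F^j(x_k),\qquad c_{k,j}\in\mathbb R,\qquad\sum_{j=0}^pc_{k,j}=1.$$

*If $\|x_K\|\le\varepsilon$, then*

$$K\ge c\,\frac{\log^2(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

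**Proof.** Put $L=\log(1/\varepsilon)$. We may assume $pK\le L^2$, so that all polynomials below have degree less than $n$. Let $\Omega_k=\sum_j|c_{k,j}|\ge1$, and call step $k$ long if $\Omega_k>\varepsilon^{-1/2}$.

We have $y_K=r\prod_{k<K}\chi_k(\Lambda)\mathbf 1$, where $\chi_k(\lambda)=\sum_jc_{k,j}(1-\lambda)^j$. Since $\|y_K\|\le r$, Jensen's inequality and Lemma 4(b) give

$$\sum_{k<K}\log\Omega_k\le pK\log48.$$

There are therefore at most $CK/L$ long steps.

One mapping multiplies $u$ by $I-(u^\top\Lambda u)\Lambda$. Each step thus multiplies $u_k$ by a polynomial in $\Lambda$ of degree at most $p$ with value 1 at zero. By Lemma 4(a), every step satisfies

$$\|u_{k+1}\|\ge L^{-C}\|u_k\|.$$

If $\|u_k\|\le\sqrt\varepsilon$, then $j$ mappings move $u_k$ by at most $j\|u_k\|^3$. A step that is not long then satisfies

$$\|u_{k+1}\|\ge(1-p\sqrt\varepsilon)\|u_k\|.$$

Let $k_0<K$ be the last index with $\|u_{k_0}\|>\sqrt\varepsilon$. Apply the first bound to step $k_0$ and to the later long steps, and the second bound to the remaining ones. This gives

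$$\frac L2\le\log\frac{\|u_{k_0}\|}{\|u_K\|}\le C\Big(1+\frac KL\Big)\log L+CK\sqrt\varepsilon.$$

The last term is at most 1 for small $\varepsilon$, so $K\ge cL^2/\log L$. ∎

## 5 Applications

### Checking the order of degeneracy

Let $S$ be the set of minimizers near $x^*$. Condition (A2) holds in each of the following situations.

*Fourth-order growth.* Suppose that $f-f^*\ge c\operatorname{dist}(\cdot,S)^4$ and that $\nabla^2f$ has constant rank on $S$. The rank condition is automatic for an isolated minimizer. The orthogonal projection onto $N$ maps $S-x^*$ into $Z$, so $\psi\ge c\operatorname{dist}(\cdot,Z)^4$. At a point of $Z$, the Hessian of $\psi$ is a Schur complement of $\nabla^2f$, and it vanishes by the rank condition. The third derivative then vanishes because $\psi\ge0$. Hence (A2) holds with $q=4$.

*One singular direction.* If $f$ is analytic and $\dim N=1$, then $\psi$ either vanishes identically or has a zero of finite even order. So (A2) always holds, and $P$ is convex.

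### Gradient descent

With a step size $0<\alpha<2/\|H\|$, condition (A1) holds with $M=\alpha I$. For smooth functions with fourth-order growth, Theorem 1 gives the complexity of Davis, Drusvyatskiy and Jiang (2025) without any objective value or bound on $f^*$.

If $f$ is convex, then so are $\psi$ and $P=\lim_{t\downarrow0}t^{-q}\psi(t\,\cdot)$, and Theorem 2 applies. It also applies to the nonconvex objective $\|XX^\top-X^*X^{*\top}\|_F^2$ with overestimated rank, whose growth and rank conditions are established by the same authors. There $P(\xi)=\|\Pi\xi\xi^\top\Pi\|_F^2$, where $\Pi$ projects onto the orthogonal complement of the range of $X^*$. This is the fourth power of a Schatten norm of $\Pi\xi$, and so it is convex.

### The EM and MM algorithms

Suppose that $F(x)$ is the minimizer near $x^*$ of a smooth surrogate $\Phi(\cdot\mid x)\ge f$ with $\Phi(x\mid x)=f(x)$. Suppose also that its Hessian $B$ at $(x^*\mid x^*)$ is positive definite. The optimality condition gives $F(x)=x-M(x)\nabla f(x)$, where $M(x)^{-1}$ is the average Hessian of the surrogate between $x$ and $F(x)$. Majorization gives $B\succeq H$, so (A1) holds.

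As an example, fit a mixture of $m\ge2$ Gaussians with identity covariance, means $\mu_i$ and positive weights $\pi_i$ to the standard Gaussian distribution on $\mathbb R^D$. The weights may be fixed or estimated. The population EM algorithm decreases the Kullback–Leibler divergence $f$, which vanishes exactly when all the means are zero.

The second moments of the two distributions differ by $\sum_i\pi_i\|\mu_i\|^2$. By the Cauchy–Schwarz inequality, this is at most a constant times their Hellinger distance, and hence at most $C\sqrt f$. On $S$, the Hessian is the quadratic form $\|\sum_i\pi_i\dot\mu_i\|^2$, of constant rank $D$. The fourth-order criterion applies, and Theorem 1 reduces the order $\varepsilon^{-2}$ of EM steps to $O(\log^2(1/\varepsilon))$ for every $m$ and $D$.

### Alternating least squares

Consider one sweep of exact minimization over blocks of variables, and suppose that the diagonal blocks of $H$ are positive definite. Expanding the optimality condition of each block around $x$ gives $F(x)=x-M(x)\nabla f(x)$, with $B$ equal to the lower block-triangular part of $H$. Then $B+B^\top-H$ is the block diagonal of $H$, so (A1) holds. Theorem 1 applies whenever (A2) does, although the Jacobian is in general neither symmetric nor invertible.

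## 6 Discussion

At a singular fixed point, the two orders of ACX can be given exactly the roles for which they were proposed. Cubic steps remove the fast error, and a squared step then removes a fixed fraction of the slow error. The gain is exponential when the third difference decides the moment to switch. In high dimension, a periodic schedule can gain at most a power.

The results are local and assume exact arithmetic. At distance $\delta$ from the solution, the test must resolve differences of order $\delta^{2q-3}$, which limits the accuracy attainable at a fixed precision. Degeneracies with several different orders are not covered, nor are nearly singular problems such as finite-sample EM. A factor $\log\log(1/\varepsilon)$ separates the upper and lower bounds, and Theorem 4 does not apply to methods that carry vectors from one extrapolation to the next.

## Appendix: Proofs

**Proof of Lemma 1.** *(a)* This is the classical argument for semidefinite splittings (Keller, 1965). We have $Q=B^{-1}H$, so $\ker Q=N$ and $E=B^{-1}N^\perp$. A vector $u\in N\cap E$ satisfies $u^\top Bu=0$. Since $B+B^\top$ is positive definite, $u=0$. This proves the decomposition and the invertibility of $Q$ on $E$. The contraction property follows from the identity

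$$H-J^\top HJ=Q^\top(B+B^\top-H)Q.$$

*(b)* We use the center manifold theorem (Marsden and McCracken, 1976, Theorem 2.1). If a $C^{k+1}$ map, invertible or not, fixes 0 and has a Jacobian of spectral radius one there, then it has a locally invariant $C^k$ manifold through 0, tangent to the generalized eigenspace of the eigenvalues of modulus one. By (a), that space is $N$. Take $k=q+2$ and write the manifold as a graph $w(u)$, with $w(u)-u\in N^\perp$. Invariance defines $g$.

*(c) and (d).* Put $\bar W(u)=\int_0^1Dw(u-tg(u))\,dt$. Invariance reads $M(w(u))\nabla f(w(u))=\bar W(u)g(u)$. Therefore

$$\nabla\phi=\Gamma g,\qquad\Gamma(u)=Dw(u)^\top M(w(u))^{-1}\bar W(u). \tag{10}$$

The matrix $\Gamma(0)$ is the compression of $B$ to $N$, and its symmetric part is positive definite. Near 0, we thus have

$$\|\nabla f(w(u))\|\asymp\|g\|\asymp\|\nabla\phi\|,\qquad\langle\nabla\phi,g\rangle\asymp\|g\|^2. \tag{11}$$

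We next compare $\phi$ with $\psi$. Since $f$ is strongly convex along $N^\perp$,

$$0\le\phi-\psi\le C\|\nabla f(w(u))\|^2\le C\|\nabla\phi\|^2.$$

The gradient and Hessian of $\phi$ vanish at 0. So $\|\nabla^2\phi\|\le\beta:=C\|u\|$ on the ball of radius $2\|u\|$, and for $u\ne0$ this ball contains $u-\nabla\phi(u)/\beta$. Evaluating $\phi\ge0$ at that point gives $\|\nabla\phi(u)\|^2\le2\beta\phi(u)$. Hence $\phi=(1+O(\|u\|))\psi$. It follows that $\phi\asymp\delta^q$, and that $P$ is also the term of degree $q$ of $\phi$ at 0.

At every $s\in Z$, the bound $0\le\phi(s+\xi)\le C\|\xi\|^q$ forces all derivatives of order less than $q$ to vanish. Expand $\phi$ at the point $s$ nearest to $u$. Since $\|s\|\le2\|u\|$, we have $D^q\phi(s)=D^q\phi(0)+O(\|u\|)$, and so

$$D^j\phi(u)=D^jP(v)+O(\|u\|\delta^{q-j}),\qquad0\le j\le3. \tag{12}$$

Together with (10), this gives the upper bounds on the derivatives of $\phi$ and $g$. It also gives $P(v)\asymp\delta^q$.

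By (12) and Euler's identity,

$$\langle\nabla\phi,v\rangle=qP(v)+O(\|u\|\delta^q),\qquad\nabla^2\phi\,v=d\,\nabla\phi+O(\|u\|\delta^d).$$

The first relation gives $\|\nabla\phi\|\asymp\delta^d$. By (11), $\|g\|\asymp\delta^d$ and $\langle\nabla\phi,g\rangle\asymp\delta^{2d}$. The second relation then gives

$$\langle\nabla^2\phi\,g,v\rangle=d\langle g,\nabla\phi\rangle+O(\|u\|\delta^{2d})\ge c\delta^{2d},$$

so $\|\nabla^2\phi\,g\|\asymp\delta^{2d-1}$. Differentiating (10) yields $\nabla^2\phi=\Gamma Dg+O(\delta^d)$, and hence $\|a\|\asymp\delta^{2d-1}$.

Finally, if $M(0)=I$, then $\Gamma=I+O(\|u\|)$. The expansions in (d) follow from (10), its derivative and (12). ∎

**Proof of Lemma 4.** *(a)* Let $\|\cdot\|_\infty$ be the maximum norm on $[1/2,1]$. Markov's inequality gives $\|R'\|_\infty\le4m^2\|R\|_\infty$. So $|R|\ge\|R\|_\infty/2$ on a subinterval of length $1/(8m^2)$. Interpolate $\chi$ at $p+1$ equally spaced points of this subinterval and evaluate at 0. Since $\chi(0)=1$, we get $|\chi|\ge cm^{-2p}$ at one of these points. Thus

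$$\|\chi R\|_\infty\ge cm^{-2p}\|R\|_\omega.$$

Expansion in Chebyshev polynomials and the Cauchy–Schwarz inequality give $\|\chi R\|_\infty\le\sqrt{2(m+p)+1}\,\|\chi R\|_\omega$, which proves the claim.

*(b)* Factor $\chi=\prod_{i=1}^p(1-\sigma_i\lambda)$, with complex and possibly zero $\sigma_i$. The interval $[1/2,1]$ has capacity $1/8$, so $\int\log|\lambda-\zeta|\,d\omega\ge\log(1/8)$ for all $\zeta\in\mathbb C$. Use this when $|\sigma_i|\ge1/2$, and use $|1-\sigma_i\lambda|\ge1/2$ otherwise. In both cases,

$$\int\log|1-\sigma_i\lambda|\,d\omega\ge\log\frac{\max(1,|\sigma_i|)}{16}.$$

Writing each factor as $(1-\sigma_i)+\sigma_i(1-\lambda)$ shows that $\sum_j|c_j|\le\prod_i3\max(1,|\sigma_i|)$. Combining the two bounds gives (b). ∎
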